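# A Coding Theorem for Gaussian Recurrent ReLU Networks via Robustness to Weight Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation for the generalization of neural networks is that random weights favor simple outputs as random programs do. For random programs, Levin's coding theorem makes this exact: a string $y$ has probability $\Theta(2^{-K(y)})$, where $K$ is prefix Kolmogorov complexity. For networks with continuous weights the upper bound is routine, but the lower bound has been missing. We prove it for a recurrent ReLU network of fixed width with independent Gaussian parameters that may pause between output symbols. Bayesian prediction with this prior therefore makes at most $K(\omega)+O(1)$ mistakes on every computable sequence $\omega$. The proof constructs an entire $\ell_\infty$ ball of networks that cancel their own weight errors as they run.

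## 1 Introduction

Drawing the weights of a neural network at random defines a prior over its behaviors. Valle-Pérez, Camargo and Louis [22] proposed that this prior explains generalization, because it appears to decay exponentially with descriptional complexity. Their model is Levin's coding theorem [13]. Learning needs the lower bound in that theorem, which says that *every* simple target receives large prior mass.

Turing completeness [19] does not supply this bound. It gives one setting of the weights, and one setting has probability zero. Propagating a weight error through $t$ layers shows that errors of size $2^{-O(t)}$ are harmless, so a string printed in time $t$ has probability at least $2^{-O(t)}$. But no computable function of $K(y)$ bounds the time needed to print $y$, and for an infinite sequence this estimate gives nothing. To our knowledge, it has remained open whether a standard architecture with a continuous prior on all its weights obeys the coding theorem.

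We show that one does. We start from the layer-wise analysis of Tsai, Hsu, Chen and Yu [21]. An entrywise weight perturbation of size $\epsilon$ moves a preactivation by at most $\epsilon\|h\|_1$, where $h$ is the previous activation, and the total error is a sum of such terms carried through the later layers. Thus silent neurons contribute no error, and a margin proportional to $\|h\|_1$ fixes the activation pattern. When the layers share their weights, the same unknown errors recur throughout the sum. We arrange for them to cancel.

Our contributions are the following.

- We show that a piecewise linear machine can cancel all its static errors to first order, including the errors of the control that performs the cancellation (Theorem 1).
- We construct one ball of weights in which every network runs every program, for unlimited time, with the optimal probability over its initial state (Theorem 2).
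- We deduce the coding theorem for Gaussian recurrent ReLU networks (Theorem 3), with consequences for prediction and length generalization (Corollary 1).

## 2 Related Works

### 2.1 Simplicity Bias and Algorithmic Probability

Solomonoff [20] proved prediction guarantees for the universal prior, and Schmidhuber [18] used related priors to search for simple networks. Dingle, Camargo and Louis [7] gave complexity-based upper bounds on the output probabilities of computable maps. Such bounds were studied for networks in [22, 15]. The lower bound in [8] also depends on the complexity of the inputs to the map. Buzaglo et al. [4] bound prior mass from below through a narrow teacher network, for quantized weights or under margin assumptions.

Closest in aim is Musat [17], who relates the minimum weight norm of looped networks to Kolmogorov complexity. A minimum norm concerns the best single parameter vector. We bound the volume of suitable real parameters at one fixed width, and lose only an additive constant in the exponent.

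### 2.2 Computation under State and Weight Perturbation

The simulations of Siegelmann and Sontag [19], and the recent width-four simulation of Bournez, Cohen and Wurm [3], use exact weights. With fresh noise at every step, bounded analog systems reduce to finite automata [5, 14]; see also [1]. Noise-tolerant simulation is possible on unbounded domains [11], but under absolute errors, whereas weight errors scale with the state. Cotler and Rezchikov [6] allow imprecise states and keep the map exact. Moore [16] conjectured that finite-dimensional universal computation is neither stable nor generic. Theorem 2 shows that it can fill an open set of network weights. We make no claim about arbitrary smooth perturbations.

### 2.3 Comparison against Related Correction Techniques

Averaging a systematic error over a finite group comes from dynamical decoupling [23]. Recursive suppression appears in dynamically corrected gates [12] and inverse-free compilation [2]. Those schemes have an external controller, and a gate's error does not depend on that controller's state. In a network, each transition of the controller adds a new error. Theorem 1 removes this circularity.

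We also borrow self-simulation from Gács [10], used recently for autonomous quantum error correction in [9], and the cocycle formulation of rigidity from Weil [24]. The stack encoding follows [19].

## 3 Main Results

Section 3.1 defines the network and an intermediate model called a machine. Section 3.2 converts weight perturbations into perturbations of a machine. Section 3.3 controls them over unbounded depth. Sections 3.4 and 3.5 derive the coding theorem and its consequences.

### 3.1 Notation and Preliminaries

**Networks.** A network of width $N$ has parameters $z\in\mathbb R^N$, $W\in\mathbb R^{N\times N}$ and $V\in\mathbb R^{4\times N}$. With $\rho$ the ReLU, it evolves by
$$h_0=\rho(z),\qquad h_{t+1}=\rho(Wh_t).$$
At time $t$ it emits the token with the largest score in $Vh_t$. The tokens, numbered $0$ to $3$, are *pause*, the two bits, and *stop*. A tie gives *pause*. The output is the sequence of bits before the first *stop*.

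Let all parameters be independent standard Gaussians. Write $\mathbb P_N(y)$ for the probability of printing the finite string $y$ and stopping. Write $\mathbb P_N(\omega)$ for the probability of printing the infinite sequence $\omega$. By homogeneity, rescaling $z$, $W$ or $V$ by positive factors changes neither.

**Complexity.** Prefix complexity $K$ is defined by a fixed optimal prefix machine. A *generator* is a Turing machine $T$ without input that prints bits and possibly a final *stop*. We let $K(T)$ be the complexity of its code, and $K(\omega)$ the least $K(T)$ over generators of $\omega$.

**Matrices.** Machine vectors have coordinates $v_0,\dots,v_{12}$ and matter only up to positive scaling. Put
$$x_i=v_i/v_0,\qquad Q_b(\Lambda)=\{v:\ v_b>0,\ |v_i|\le\Lambda v_b\text{ for }i\ne b\}.$$
A *compact cone* consists of the positive multiples of a compact set that avoids $0$. Let $R=\mathbb Z[1/13!]$ and $\Gamma=GL_{13}(R)$, and let $\mathfrak g$ be the traceless $13\times13$ matrices over $R$. Both $R$ and its units are dense in $\mathbb R$, so $\Gamma$ is dense in the space of all real $13\times13$ matrices.

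**Machines.** A *machine* is a finite directed graph. Each state $q$ has linear functionals $\lambda_q,\ell_q$ and at most one outgoing edge of each sign $s=\pm1$. An edge $e:q\to q'$ of sign $s$ has a matrix $A_e\in\Gamma$ and a nonempty compact cone $\mathcal K_e$ on which
$$\lambda_q(v)>0,\qquad \lambda_{q'}(A_ev)>0,\qquad s\ell_q(v)>0.$$
The machine branches on the sign of $\ell_q$ and then applies $A_e$. A state that does not branch uses $\ell_q=\lambda_q$.

Some states, and their outgoing edges, are declared *critical*. There $\lambda_q=v_0$ and $\ell_q=v_2$, and the last condition is replaced by the following: the values of $sx_2$ on $\mathcal K_e$ lie in $[0,2]$ and include $1/16$.

A vector *follows* a path if it lies in the cone of each edge on reaching that edge.

**Perturbations.** An *$\eta$-perturbation* replaces each $A_e$ by $\hat A_e=A_e(I+E_e)$, with $E_e$ real, traceless and of norm at most $\eta$. Tracelessness loses nothing, since we may rescale. For a path $w=e_1\cdots e_m$, let $P_t=A_{e_t}\cdots A_{e_1}$ and $A_w=P_m$. Then
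$$\hat A_w=A_w\big(I+\mathcal E(w)+O_w(\eta^2)\big),\qquad \mathcal E(w)=\sum_{t=1}^mP_{t-1}^{-1}E_{e_t}P_{t-1}.\tag{1}$$
This is the layer-wise error sum of [21], with its signs retained.

### 3.2 Building Block: Weight Perturbation of a Single Step

We give each state $q$ a block of 13 neurons and an invertible matrix $J_q$. A hidden vector *represents* $(q,v)$ if it is a positive multiple of $J_qv$ on that block and is zero elsewhere.

**Lemma 1 (single step).** *Fix a machine and $\gamma>0$. For every sufficiently large $N$ there are $W^\circ,V^\circ$ and $J_q$ such that each $(W,V)$ within a sufficiently small entrywise distance $\epsilon$ of $(W^\circ,V^\circ)$ determines an $O(\epsilon)$-perturbation with the following property.*

*Let $e:q\to q'$ and $v\in\mathcal K_e$. If $e$ is critical, suppose that $|x_2|\ge\gamma$ and $|x_2-k/2|\le3/16$ for some $k\in\{0,1,2,3\}$. Otherwise put $k=0$. Then $J_qv$ has positive entries, and in three steps the network passes from representing $(q,v)$ to representing $(q',\hat A_ev)$. It emits token $k$ and two pauses.*

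*Proof:* See Appendix A.

Sharing the perturbation between layers is essential. The next observation is the argument of [5, 14] in weight space.

**Proposition 1 (independent perturbations).** *Fix $\epsilon>0$. Suppose a network prints the infinite sequence $\omega$ whenever each step uses its own matrix within entrywise distance $\epsilon$ of $W$. Then $\omega$ is eventually periodic.*

*Proof:* The unperturbed states are nonzero, so normalize them to $\|h_t\|_1=1$. By compactness, $\|W(h_s-h_t)\|_\infty\le\epsilon$ for some $s<t$. The allowed matrix $W+W(h_s-h_t)\mathbf 1^T$ sends $h_t$ to $Wh_s$. Using it at every return to $h_t$ makes the run eventually periodic. ∎

### 3.3 General Setting: Weight Perturbation over Unbounded Depth

#### 3.3.1 Cancelling First-Order Errors

A machine $M'$ *simulates* $M$ if the following can be chosen. Each state $q$ of $M$ has a state $\iota(q)$ of $M'$ and an encoding $D_q\in\Gamma$. Each edge $e:q\to q'$ has a nonempty path $w_e$ from $\iota(q)$ to $\iota(q')$. We require that, for all $v\in\mathcal K_e$:

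1. $A_{w_e}D_q=D_{q'}A_e$, and $D_qv$ follows $w_e$.
2. If $e$ is critical, exactly one occurrence of a critical edge in $w_e$ is *marked*. It has the sign of $e$ and is reached with the same value of $x_2$ as $v$. If $e$ is not critical, none is marked.
3. Unmarked critical edges are reached with $0<|x_2|<1/8$.

Simulations compose. A simulation is *self-correcting* if there are traceless matrices $X_q$, linear in the edge errors of $M'$, such that
$$D_q^{-1}\mathcal E(w_e)D_q=A_e^{-1}X_{q'}A_e-X_q\qquad\text{for every }e:q\to q'.\tag{2}$$
Equation (2) says that changing each encoding to $D_q(I+X_q)$ removes every first-order error.

**Theorem 1 (self-correction).** *Every machine $M$ has a self-correcting simulation by a machine $M^\sharp$, with all $D_q=I$.*

*Proof:* See Appendix B.

The idea is to repeat a subroutine in frames that range over the signed permutations. This cancels the error of the subroutine, however long it is. The edges that organize the repetitions remain uncorrected. To cancel their errors too, one repetition takes different routes through a fixed shared subgraph. The rest of the subroutine weights these differences and contributes no net error itself.

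#### 3.3.2 Cancelling All Orders

**Lemma 2 (interpreter).** *One machine $\mathcal U$ simulates every machine. In these simulations, vectors reach noncritical edges in the interiors of their cones.*

*Proof:* See Appendix C.

Suppose $M$ contains $\mathcal U$. Then $\mathcal U$ simulates $M^\sharp$, which simulates $M$. Hence $M$ with error $\eta$ can run a copy of itself with error $O(\eta^2)$. Iterating this gives more precision than the computation consumes.

**Theorem 2 (a ball of universal networks).** *There is $N_0$ such that, for every $N\ge N_0$, there are $W^\circ,V^\circ$ and $\epsilon,c>0$ with the following property. For every $(W,V)$ within entrywise distance $\epsilon$ of $(W^\circ,V^\circ)$ and every generator $T$,*
$$\Pr_z\big[\text{the tokens, with pauses deleted, are exactly those of }T\big]\ge c\,2^{-K(T)}.$$

*Proof:* See Appendix D.

The radius does not depend on $T$, its running time or its memory. Every weight is perturbed, including those whose nominal value is zero.

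### 3.4 The Coding Theorem

**Theorem 3 (coding theorem).** *For every $N\ge N_0$ there are $c_N,C_N>0$ such that every finite string $y$ and every computable infinite sequence $\omega$ satisfy*
$$c_N2^{-K(y)}\le\mathbb P_N(y)\le C_N2^{-K(y)},\qquad \mathbb P_N(\omega)\ge c_N2^{-K(\omega)}.$$

*Proof:* The ball in Theorem 2 has positive Gaussian measure. Integrating over it gives both lower bounds, since some generator $T$ with $K(T)\le K(y)+O(1)$ prints $y$ and stops.

For the upper bound we use Levin's theorem [13]: a lower semicomputable function $P\ge0$ with $\sum_yP(y)\le1$ satisfies $P(y)=O(2^{-K(y)})$. The parameters that print $y$ and stop within $t$ steps form a semialgebraic set, whose rational description is computable from $y$ and $t$. Its boundary has measure zero, and containment of a rational box in it is decidable. Its Gaussian measure is therefore lower semicomputable, uniformly in $y$ and $t$. So is the supremum over $t$, which is $\mathbb P_N(y)$. ∎

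Pauses cannot be dispensed with. If they were forbidden, $\mathbb P_N(y)$ would be computable, and no computable summable function dominates $2^{-K(y)}$ [13].

### 3.5 Consequences for Prediction and Generalization

The *Bayesian predictor* conditions the Gaussian prior on the bits seen so far and predicts the more probable next bit.

**Corollary 1.** *Let $N\ge N_0$ and let $\omega$ be computable. The Bayesian predictor makes at most $K(\omega)+\log_2(1/c_N)$ mistakes on $\omega$. Moreover, a network drawn from the posterior after $m$ bits prints all of $\omega$ with probability tending to $1$ as $m\to\infty$.*

*Proof:* Let $B_m$ be the event that the output begins with the first $m$ bits of $\omega$. A mistake on bit $m+1$ implies $\Pr(B_{m+1})\le\Pr(B_m)/2$. The events $B_m$ decrease to the event that the output is $\omega$, whose probability is at least $c_N2^{-K(\omega)}$. Both claims follow. ∎

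## 4 Conclusion

At a fixed width, the Gaussian prior of a recurrent ReLU network agrees with the universal prior on finite strings up to constant factors. The reason is that shared weight errors can be cancelled by the network that suffers them.

The result concerns exact real activations and allows unbounded time between bits. Its constants are far too large for numerical validation, and it says nothing about gradient descent. We have not shown that the prior dominates Solomonoff's semimeasure along noncomputable sequences.

# Appendix

The *vectors at $q$* are those in $\mathcal K_e$ for edges leaving $q$, and those in $A_e\mathcal K_e$ for edges entering $q$. They form a compact cone in $\{\lambda_q>0\}$. Standard basis vectors are written $\mathbf e_i$.

## A Single-Step Bound

Choose an invertible $J_q$ whose rows are close to $\lambda_q$, so that it maps the vectors at $q$ into the open positive orthant. Besides the state blocks, use a copy block for each state, a block for each edge, and two flag neurons $f_\pm$. Set the weights as follows.

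- From the block of $q$ to its copy, use $I$. From that block to $f_\pm$, use $\pm\ell_qJ_q^{-1}$.
- From the copy of $q$ to the block of each edge leaving $q$, use $I$.
- From $f_s$ to an edge block, use $0$ if the edge has sign $s$, and $-B$ otherwise.
- From the block of $e:q\to q'$ to the block of $q'$, use $J_{q'}A_eJ_q^{-1}$.

Every other weight is $-1$, including the weights of any surplus neurons.

Take $B$ large and start from a representation of $(q,v)$ as in Lemma 1. The active neurons are, in turn, the copy of $q$ together with the correct flag, the block of $e$, and the block of $q'$. Every other preactivation is strictly negative. By compactness, all preactivations have magnitude at least a constant times $\|h\|_1$.

A perturbation adds at most $\epsilon\|h\|_1$ to each preactivation in each layer. For small $\epsilon$, the three activation patterns are therefore unchanged. The three steps then multiply by three submatrices of $W$ that depend only on $e$. In machine coordinates their product is $A_e(I+O(\epsilon))$, and rescaling makes the error traceless.

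On the block of a critical state, let token $k$ have score $kv_2-k^2v_0/4$. If $|x_2-k/2|\le3/16$, token $k$ wins by at least $v_0/16$. On all other neurons, give *pause* weight $0$ and the other tokens weight $-1$. These margins also survive for small $\epsilon$. This proves Lemma 1. ∎

## B Self-Correction

We build multiway branches from finite trees of sign tests. The states of a tree inherit $\lambda$ from its root. An *arc* is a root-to-leaf path, with its matrix placed on the last edge and identities elsewhere. We write $E_\tau=\mathcal E(\tau)$ for the error of an arc $\tau$. Formula (1) holds for concatenations of arcs. We will prove (2) for arbitrary traceless arc errors, so it is harmless that arcs share edges.

Sets are *distinguishable* if some tree sends each of them, whole, to its own leaf. Sufficiently small cones around finitely many distinct rays in an open half-space are distinguishable.

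### B.1 Outer Arcs

Let $\mathcal G$ be the group of signed permutation matrices. Fix a vector $p$ whose coordinates have distinct nonzero absolute values. Let $g_1,\dots,g_m$ be the elements of $\mathcal G$ with $(g_kp)_0>0$, one from each pair $\pm g$. The rays of the $g_kp$ are distinct. Choose a functional $\xi$ such that $\xi/v_0$ takes distinct values on them, and number them so that the value is largest at $k=1$.

For each edge $e:q\to q'$ of $M$, use density to choose $B_e\in\Gamma$ that maps $\mathcal K_e$ into a small cone around $p$. Put $F_k=g_kB_e$, suppressing $e$ from the notation. Thresholds on $\xi/v_0$ distinguish the cones $F_k\mathcal K_e$, and one threshold separates
$$\mathcal K^+=F_1\mathcal K_e\qquad\text{from}\qquad\mathcal K^-=\bigcup_{k>1}F_k\mathcal K_e.$$
Only scalar matrices commute with $\mathcal G$, so
$$\sum_{k=1}^mF_k^{-1}EF_k=0\qquad\text{for every traceless }E.\tag{3}$$

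The *outer states* are the states of $M$, together with new states $\alpha_e,\beta_e$ having $\lambda=v_0$. The *outer arcs* of $e$ are:

- $\tau_0:q\to\alpha_e$, with matrix $F_1$;
- $\tau_k:\beta_e\to\alpha_e$, with matrix $F_{k+1}F_k^{-1}$, for $1\le k<m$;
- $\tau_m:\beta_e\to q'$, with matrix $A_eF_m^{-1}$.

The arc $\tau_0$ is selected by the original test at $q$, which stays critical if it was critical. Its *ordinary vectors* are $\mathcal K_e$. For $k\ge1$, the arc $\tau_k$ is selected by the thresholds on $\xi/v_0$, and its ordinary vectors are $F_k\mathcal K_e$.

Before any other test, each outer state $q$ tests a new functional $\theta_q$. We choose it close to $-\lambda_q$, so that it is negative on the ordinary vectors leaving $q$. At $\alpha_e$ these are $\mathcal K^+\cup\mathcal K^-$. Section B.5 connects $\alpha_e$ to $\beta_e$ by a subroutine with matrix $I$.

### B.2 Diamonds

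Put $t_{ij}=I+\mathbf e_i\mathbf e_j^T$. For a prime $p\le13$, let $\delta_p$ multiply coordinate $1$ by $p$. Since $R$ is Euclidean, $\Gamma$ is generated by $\mathcal G$, $t_{12}^{\pm1}$ and the $\delta_p^{\pm1}$. Let $\Sigma$ be a ball around $I$ in this word metric, of radius at least $100$, that contains every outer matrix.

Add three states `in`, `mid` and `out`. For each $g\in\Sigma$, add arcs with matrix $g$:
$$a_g:\texttt{in}\to\texttt{mid},\qquad b_g:\texttt{mid}\to\texttt{out},\qquad d_g:\texttt{in}\to\texttt{out}.$$
For each outer state $q$, add identity arcs $i_q:\texttt{in}\to q$ and $o_q:q\to\texttt{out}$. The arc $o_q$ is taken when $\theta_q>0$.

A *diamond* is one of the following pairs of paths with equal matrices.

| Long side | Short side | Range |
|---|---|---|
| $a_g\,b_h$ | $d_{hg}$ | $g,h,hg\in\Sigma$ |
| $i_q\,o_q$ | $d_I$ | outer states $q$ |
| $i_q\,\tau\,o_{q'}$ | $d_{A_\tau}$ | outer arcs $\tau:q\to q'$ |

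For a diamond $d$, put $\Delta_d=\mathcal E(\text{long side})-\mathcal E(\text{short side})$.

Number the arcs leaving `in`. Use five functionals of $v$ as the coefficients of a polynomial $f_v$ of degree at most four, and take the first arc $j$ with $f_v(j)>0$. Branch in the same way at `mid`, with five further functionals. Choose generically these ten functionals, the three new functionals $\lambda$, and all the $\theta_q$.

**Lemma 3.** *Each diamond $d$ has an open cone $\Omega_d$, and a functional $\varphi_d\ne0$ vanishing somewhere in $\Omega_d$, with the following property. A vector of $\Omega_d$ takes the long side if $\varphi_d>0$ and the short side if $\varphi_d<0$. Along the way all tests are strict, each $\lambda$ is positive, and any critical test has $0<|x_2|<1/8$.*

*Proof.* Pull back to `in` all the functionals that the diamond meets. A diamond of the first kind meets 13 generic functionals. A diamond of another kind meets at most nine generic ones and at most three fixed ones. The fixed ones are $\lambda_q$, $\lambda_{q'}A_\tau$, and $\ell_q$ or $\xi$. No outer arc is a loop, so no generic functional is met in two different frames. The generic functionals are therefore linearly independent modulo the fixed ones.

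For the third kind, start with an ordinary vector of $\tau$, chosen with $x_2=\pm1/16$ if its test is critical. For the second kind, start with any vector having $\lambda_q>0$. We can now prescribe all generic values without changing the fixed values.

Make each new $\lambda$ positive, and give each $\theta$ the sign that the long side needs. At `mid`, select arc $j$ by taking $f_v(x)=\frac12-(x-j)^2$. Suppose the two sides begin with the arcs numbered $i<j$ at `in`. There take
$$f_v(x)=-(x-i)^2(x-j)^2+\delta(x-i)$$
with $\delta>0$ small. This is zero at $i$, positive at $j$, and negative at every other arc number. Let $\Omega_d$ be a small cone around the resulting vector, and let $\varphi_d(v)=\pm f_v(i)$. ∎

### B.3 Diamonds Determine the Outer Errors

**Lemma 4.** *There are traceless $X_q$, linear in the arc errors, such that every outer arc $\tau:q\to q'$ satisfies*
$$E_\tau=A_\tau^{-1}X_{q'}A_\tau-X_q+\sum_d\Psi_{\tau,d}(\Delta_d)$$
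*for some $R$-linear maps $\Psi_{\tau,d}:\mathfrak g\to\mathfrak g$.*

*Proof.* Treat the arc errors as traceless matrices of indeterminates. Let $\mathsf M$ be the $R$-module of linear forms in these indeterminates, modulo the entries of all the $\Delta_d$. It suffices to prove the identity without its last sum for matrices over $\mathsf M$. The maps $\Psi_{\tau,d}$ can then be given traceless values, because $13$ is a unit.

Put $\kappa(g)=E_{d_g}-E_{d_I}$. Diamonds of the first kind give
$$E_{a_g}+g^{-1}E_{b_h}g=E_{d_{hg}}.$$
Eliminating $E_{a_g}$ and $E_{b_h}$ by the cases $h=I$ and $g=I$ yields
$$\kappa(hg)=\kappa(g)+g^{-1}\kappa(h)g\qquad(g,h,hg\in\Sigma).\tag{4}$$
The order of $\mathcal G$ is a unit of $R$. Put
$$Y=-|\mathcal G|^{-1}\sum_{h\in\mathcal G}\kappa(h),\qquad \kappa'(g)=\kappa(g)-(g^{-1}Yg-Y).$$
Then $\kappa'$ satisfies (4). Averaging (4) over $h\in\mathcal G$ shows that $\kappa'$ vanishes on $\mathcal G$.

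We claim that $\kappa'=0$ on $\Sigma$. Work over the ring $R\oplus\mathsf M$ with $\mathsf M^2=0$, and put $\tilde g=g(I+\kappa'(g))$. By (4), these matrices satisfy all the short relations of $\Gamma$ used below.

The matrix $\tilde t_{12}$ commutes with the signed permutations of the coordinates other than $1$ and $2$. Up to a scalar, it is therefore the identity outside a block
$$\begin{pmatrix}1+a&1+b\\c&1+d\end{pmatrix},\qquad a,b,c,d\in\mathsf M.$$
Conjugation by permutations gives every $\tilde t_{ij}$ the same block. The scalars can be dropped from the following relations, since each relation leaves some coordinate untouched.

- Entries $(1,2)$ and $(2,3)$ of $\tilde t_{12}\tilde t_{13}=\tilde t_{13}\tilde t_{12}$ give $a=c=0$.
- If $\sigma$ negates coordinate $2$, then $(\sigma\tilde t_{12})^2=I$ gives $2d=0$, so $d=0$.
- The relation $\tilde t_{12}\tilde t_{23}=\tilde t_{13}\tilde t_{23}\tilde t_{12}$ gives $(1+b)^2=1+b$, so $b=0$.

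Similarly, up to a scalar, $\tilde\delta_p$ only multiplies coordinate $1$ by some $p+f$. The relation $\delta_pt_{12}\delta_p^{-1}=t_{12}^p$ gives $f=0$. Thus $\kappa'$ is scalar and traceless, hence zero, on the generators. By (4) and induction on word length, it vanishes on $\Sigma$.

Diamonds of the second and third kinds now give
$$E_{i_q}+E_{o_q}=E_{d_I},\qquad E_{i_q}+E_\tau+A_\tau^{-1}E_{o_{q'}}A_\tau=E_{d_I}+A_\tau^{-1}YA_\tau-Y.$$
Subtract the first equation from the second, and take $X_q=Y-E_{o_q}$. ∎

### B.4 Realizing an Arbitrary Correction

**Lemma 5.** *Let $\mathcal K^\pm$ be compact cones in $\{v_0>0\}$ that are strictly separated by a linear functional, and let $\mathcal K$ be their union. Let $\varphi\ne0$ vanish at a nonzero point $p$ of an open cone $\Omega$. For every $R$-linear $\Psi:\mathfrak g\to\mathfrak g$ there is a nonempty finite list of matrices $H_i\in\Gamma$ such that*
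$$H_i\mathcal K^\pm\subset\Omega\cap\{\pm\varphi>0\},\qquad \sum_iH_i^{-1}EH_i=\Psi(E)\quad(E\in\mathfrak g),$$
*and the sets $H_i\mathcal K$ are distinguishable.*

*Proof.* **Spanning.** Put $Z=\mathbf e_1\mathbf e_0^T$. Its conjugates by products of transvections span $\mathfrak g$ over $R$.

The same holds for its conjugates by the elements of $\Gamma$ in any nonempty open set. To see this, fix $g\in\Gamma$ in the set, and let $u(t_1,\dots,t_r)$ be a product of transvections with entries $t_j$. The conjugate of $Z$ by $gu$ is a polynomial of degree at most two in each $t_j$. By Lagrange interpolation, its values on $R^r$ are $R$-combinations of its values on $\{0,\pm2^{-l}\}^r$. For large $l$, this grid keeps $gu$ in the open set.

Apply this to two open sets. The first consists of the $L$ with $(L^{-1}p)_0>0$. The second consists of the inverses of the $J$ with $J\mathcal K^\pm\subset\{v_0>0,\ \pm v_2>0\}$. The trace pairing on $\mathfrak g$ is perfect, since $13$ is a unit. We therefore obtain finitely many pairs $(L_k,J_k)$ in $\Gamma$ for which the maps
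$$\Theta_k(E)=\operatorname{tr}(EL_kZL_k^{-1})\,J_k^{-1}ZJ_k=(L_k^{-1}EL_k)_{01}\,J_k^{-1}ZJ_k$$
span $\operatorname{End}_R(\mathfrak g)$. List each pair twice. Then every endomorphism is a combination of the $\Theta_k$ in which no coefficient is zero.

**Placement.** Choose points $p_k\in\Omega\cap\ker\varphi$ near $p$, on distinct rays, and distinguishable open cones $\Omega_k\subset\Omega$ around them. Let $S(s,\delta)$ replace $v_1$ by $\delta v_1+sv_0$, and put $S_0=S(0,0)$.

A matrix $C\in\Gamma$ with $\mathbf e_0^TC=\mathbf e_0^T$ and $C\mathbf e_1=\mathbf e_1$ commutes with $Z$. Replacing $L_k$ by $L_kC$ thus leaves $\Theta_k$ unchanged. We use this freedom to arrange that
$$L_kS_0J_k\mathcal K^\pm\subset\Omega_k\cap\{\pm\varphi>0\}.\tag{5}$$
First allow $C$ to be real and singular. Take column $0$ proportional to $L_k^{-1}p_k$, with top entry $1$. Take column $2$ to be a small vector $\nu$ with $\nu_0=0$ and $\varphi(L_k\nu)>0$. Such a vector exists because $\varphi L_k$ is nonzero and vanishes at a vector with $v_0=1$. Take columns $3,\dots,12$ to be zero. This choice achieves (5). Since (5) is an open condition, a nearby $C\in\Gamma$ of the required form achieves it too.

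**Four frames.** Write $S=S(s,\delta)=S_0+\mathbf e_1(\delta\mathbf e_1+s\mathbf e_0)^T$. Then $S^{-1}=S_0+\delta^{-1}\mathbf e_1(\mathbf e_1-s\mathbf e_0)^T$. Summing over the four parameter pairs $(\pm a,\delta)$ and $(\pm b,-\delta)$ gives
$$\sum S^{-1}ES=4\big(S_0ES_0+E_{11}\mathbf e_1\mathbf e_1^T\big)+\frac{2(b^2-a^2)}{\delta}E_{01}Z.$$
Given a nonzero $r\in R$, take
$$u=2^{-l},\qquad a=u-ru^2,\qquad b=u+ru^2,\qquad \delta=8u^3.$$
The last coefficient is then exactly $r$, and all four matrices lie in $\Gamma$.

With $r=r_k$, the four matrices $H=L_kSJ_k$ contribute $\Xi_k+r_k\Theta_k$, where $\Xi_k\in\operatorname{End}_R(\mathfrak g)$ depends on neither $r_k$ nor $l$. Choose nonzero $r_k$ with
$$\sum_kr_k\Theta_k=\Psi-\sum_k\Xi_k,$$
and then take $l$ large. By (5), each of the four matrices maps $\mathcal K^\pm$ into $\Omega_k\cap\{\pm\varphi>0\}$.

Finally, in the coordinates $L_k^{-1}v$, the four images of $\mathcal K$ have $x_1$ within $O(u^3)$ of $\pm a$ and $\pm b$. These centers are at least $2|r_k|u^2$ apart, so thresholds distinguish the images. ∎

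### B.5 Proof of Theorem 1

For each edge $e$ of $M$ and each diamond $d$, choose a small open cone $\Omega_{e,d}\subset\Omega_d$ that meets $\ker\varphi_d$. Center these cones so that their images at `out` surround distinct rays and are distinguishable. Apply Lemma 5 to $\Omega_{e,d}$, $\varphi_d$, the cones $\mathcal K^\pm$ of $e$, and the map
$$E\mapsto-F_1\Phi_{e,d}(E)F_1^{-1},\qquad \Phi_{e,d}(E)=\Psi_{\tau_0,d}(E)+\sum_{k=1}^mF_k^{-1}\Psi_{\tau_k,d}(E)F_k.$$
For fixed $e$, concatenate the resulting lists over $d$. This gives matrices $H_i$, each belonging to a diamond $d(i)$ whose two sides have matrix $A_{d(i)}$.

The subroutine of $e$ starts with an arc from $\alpha_e$ to `in` with matrix $H_1$. At `out`, a tree identifies $e$ and $i$ from the vector. It returns to `in` with matrix $H_{i+1}(A_{d(i)}H_i)^{-1}$. After the last visit it goes instead to $\beta_e$, with matrix $(A_{d(i)}H_i)^{-1}$.

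Vectors in $\mathcal K^+$ take a path $\zeta^+$ through all the long sides. Vectors in $\mathcal K^-$ take a path $\zeta^-$ through all the short sides. Both paths have matrix $I$. Outside the diamonds they have the same arcs and the same prefix products. Hence
$$F_1^{-1}\big(\mathcal E(\zeta^+)-\mathcal E(\zeta^-)\big)F_1=F_1^{-1}\Big(\sum_iH_i^{-1}\Delta_{d(i)}H_i\Big)F_1=-\sum_d\Phi_{e,d}(\Delta_d).\tag{6}$$

Set $w_e=\tau_0\,\zeta^+\,\tau_1\,\zeta^-\,\tau_2\cdots\zeta^-\,\tau_m$. Its matrix is $A_e$. By (3), the $m$ subroutine calls together contribute exactly (6) to $\mathcal E(w_e)$. By Lemma 4, the outer arcs contribute
$$A_e^{-1}X_{q'}A_e-X_q+\sum_{k=1}^mF_k^{-1}(X_{\alpha_e}-X_{\beta_e})F_k+\sum_d\Phi_{e,d}(\Delta_d).$$
The first sum vanishes by (3), and the second cancels (6). This proves (2).

To complete $M^\sharp$, delete the unused edges. Give each remaining edge the cone of all vectors that reach it along the paths $w_e$, starting from the cones $\mathcal K_e$. This is a finite union of compact cones. The machine axioms and the conditions on critical edges follow from Section B.1 and Lemma 3. When $e$ is critical, the marked occurrence is the original test in the initial arc $\tau_0$. ∎

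## C The Interpreter

### C.1 Applying a Matrix within a Bounded Region

Given a *reference* coordinate $b\in\{0,1\}$, a *gate* changes one coordinate $v_i$ with $i\ne b$. It negates $v_i$, multiplies or divides it by a prime at most $13$, or adds $\pm v_j$ to it for some $j\ne i$.

A *plan* for $(\mathcal K,A)$ is a sequence of gates and switches of reference. It starts and ends with reference $0$ and has product $A$. The image of $\mathcal K$ must stay in $Q_b(8)$ for the current reference $b$, and must lie in $Q_0(2)\cap Q_1(2)$ at each switch.

**Lemma 6.** *If $A\in\Gamma$, and the compact cones $\mathcal K$ and $A\mathcal K$ lie in $Q_0(2)$, then a plan exists.*

*Proof.* **Translations.** Work in the chart $v_b=1$. The units in $[1,2]$ generate $R$ additively. Indeed, they include $1$ and, for each prime $p\le13$, fractions whose denominators are arbitrarily large powers of $p$.

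To add or subtract such a unit $u$, divide the coordinate by $u$, add $\pm1$, and multiply by $u$. Within each scaling, perform the divisions first. A signed sum of these units can be ordered so that its partial sums stay within $2$ of the segment from $0$ to the total. A translation over $R$ between two subsets of $[-5,5]^{12}$ can therefore be performed inside $[-7,7]^{12}$.

**Affine maps.** Suppose an element of $\Gamma$ fixes coordinate $b$, and both a cone and its image lie in $Q_b(2)$. Choose $x^*\in R^{12}$ such that $x^*$ and its image lie in $[-3,3]^{12}$. First translate by $-x^*$. Next shrink all chart coordinates by a large power of two, apply the linear part as a product of gates, and undo the shrinking. Finally, translate by the image of $x^*$. The cone stays in $Q_b(8)$.

**General maps.** We find functionals $\psi_0=v_0,\psi_1,\dots,\psi_{2m}=(Av)_0$ that are positive on $\mathcal K$. Consecutive ones will have ratio in $[1/2,2]$ on $\mathcal K$, and will form part of an $R$-basis.

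For the even indices, take rows of elements of $\Gamma$ that closely follow a fine subdivision of the segment between the two ends. Two consecutive such rows $\psi,\psi'$ lie in a direct summand of $R^{13}$ of rank at most two. Between them insert $\psi+2^{-l}\nu$, where $\nu$ is a basis vector of a complement and $l$ is large.

Let $B_k\in\Gamma$ have $\psi_k,\psi_{k+1}$ as its first two rows, with the even index in row $0$. Scale its other rows down by powers of two, so that $B_k\mathcal K\subset Q_0(2)\cap Q_1(2)$. Each passage in the sequence $I,B_0,\dots,B_{2m-1},A$ fixes coordinate $0$ or coordinate $1$, and the first and last fix coordinate $0$. The affine case applies to each passage. ∎

### C.2 Proof of Lemma 2

With reference $b$ and amplitude $a$, pushing a symbol $s=\pm1$ on coordinate $i$ is the operation
$$v_i\leftarrow v_i/4+as\,v_b.$$
Popping is its inverse. A push maps the ratio $v_i/v_b$ from $[-2a,2a]$ into $s[a/2,3a/2]$. A sign test therefore reads the top symbol, whatever value in $[-2a,2a]$ lay beneath the stack. Bottom markers ensure that only pushed symbols are tested.

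A *flowchart* is a finite program with four kinds of instruction: a gate, a switch of reference, `ask` (branch on the sign of $v_2$, with reference $0$), and `exit` with answer $+$ or $-$. A *control word* $\chi$ encodes a flowchart and its current instruction. Let $\Pi(\chi)$ push $\chi$ on coordinate $12$, with reference $0$ and amplitude $4$.

Let $\mathcal U$ be a fixed multi-stack program that interprets control words. It uses amplitude $4$ on coordinates $3,\dots,12$, and begins at a state `start` with a vector $\Pi(\chi)u$. It empties its scratch stacks before acting on $u$. It executes instructions as follows.

- For a gate, it moves the word to a coordinate that the gate does not involve. The gate then commutes with the pushes and acts on $u$.
- For a switch, it moves the word symbol by symbol to another stack that uses the new reference.
- For `ask`, it enters its only critical state.
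- For `exit`, it pops the word and enters one of two exit states.

After each instruction other than `exit`, it updates the word and returns it to coordinate $12$. Its path depends only on $\chi$ and on the answers to `ask`.

Give $\mathcal U$ the following *standard cones*, where $\lambda=v_b$. A noncritical edge that tests $v_i$ with sign $s$ has cone $Q_b(100)\cap\{sv_i\ge v_b/4\}$. If the edge switches to reference $b'$, intersect this with $Q_{b'}(100)$. A critical edge has cone $Q_0(100)\cap\{0\le sx_2\le2\}$.

While a plan is executed, all vectors lie in $Q_b(16)$, for both references at a switch. Every tested stack has $|v_i|\ge v_b$. Noncritical edges are therefore reached in the interiors of their cones.

Now let $M$ be any machine. By density, choose $G_q\in\Gamma$ that maps the vectors at $q$ into $Q_0(2)$, taking $G_q=I$ if they already lie there. Choose also $G'_q\in\Gamma$ that maps the outgoing cones into $Q_0(2)$, as follows. If $q$ is critical, keep coordinates $0$ and $2$ and shrink the others. Otherwise approximate the matrix whose row $0$ is $\lambda_q$, whose row $2$ is a small positive multiple of $\ell_q$, and whose other rows vanish. In this case the image of the cone of sign $s$ has $0<sx_2<1/8$.

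At $q$, the flowchart executes a plan for $G'_qG_q^{-1}$ and then `ask`. For the selected edge $e:q\to q'$, it executes a plan for $G_{q'}A_e(G'_q)^{-1}$ and continues at $q'$. Lemma 6 supplies these plans on the relevant images of the outgoing cones. Let $\chi_q$ be the control word pointing to $q$. Then $\iota(q)=\texttt{start}$ and $D_q=\Pi(\chi_q)G_q$ define the required simulation. ∎

## D The Hierarchy

### D.1 Selecting a Program

Reading a random program bit by bit would lose a constant fraction of the probability at every bit, because tests need margins. Projective tests reduce this to one constant loss overall.

Enumerate, without repetition, the halting programs $p_1,p_2,\dots$ of the optimal prefix machine. Put
$$\mu_k=2^{-|p_k|-5},\qquad a_k=8\sum_{i<k}\mu_i,\qquad I_k=[a_k+\mu_k,\ a_k+2\mu_k].$$
By Kraft's inequality, $I_k\subset[0,1/4]$. Write $\psi=(v_1-a_kv_0)/\mu_k$, and define
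$$A^{(k)}v=\big(5v_0+\psi,\ \ v_2,\ \ (5v_0-\psi)/8,\ \ v_3,\dots,v_{12}\big).$$
Its determinant is the unit $\pm10/(8\mu_k)$, so $A^{(k)}\in\Gamma$. It maps $Q_0(2)\cap\{x_1\ge a_k\}$ into $Q_0(2)$. Moreover,
$$x_2(A^{(k)}v)\in\begin{cases}[1/32,\ 1/8]&\text{if }a_k\le x_1\le a_k+3\mu_k,\\[2pt] [-1/8,\ -1/48]&\text{if }x_1\ge a_k+7\mu_k.\end{cases}\tag{7}$$

*Call $k$* is the flowchart that executes a plan for $A^{(k)}$ on this cone, asks, reverses the plan, and exits with the answer. A plan exists by Lemma 6. It can be found by exhaustive search, since the cone is rational and polyhedral. A bound $L_k$ on the number of edges needed to write and execute the call is then computable.

The *main program* makes calls $k=1,2,\dots$ until one answers $+$. It then runs the generator whose code is the output of $p_k$. If that generator halts, it idles forever.

### D.2 The Machine

Let $\mathcal P$ be a multi-stack machine that runs the main program. It has reference $0$, amplitude $1$, stacks on coordinates $3,\dots,11$, and standard cones. It makes a call by writing the control word in the format of $\mathcal U$ and entering `start`. The exit states of $\mathcal U$ lead back to $\mathcal P$. To print token $k\in\{1,2,3\}$, it applies $x_2\mapsto x_2/8+k/2$, passes through a critical state, and undoes this map.

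The work of $\mathcal P$ is divided into epochs $j=0,1,\dots$, each beginning at a state `resume`. Epoch $j$ performs $2^j$ steps of the main program, counted in unary, and makes at most one call. The main program idles before call $k$ until it reaches an unused epoch with
$$2^j\ge L_k+\log_2(1/\mu_k).\tag{8}$$

Each epoch ends with a *descent*. The machine saves its progress on its stacks, copies a stored word $\chi$ to coordinate $12$ in the format of $\mathcal U$, and enters `start`. The word $\chi$ is initial data on a stack, so $\mathcal P$ does not depend on it. Epochs $0,\dots,j$ use $O(2^j)$ edges in total, with a constant that depends on $|\chi|$.

Let $M$ be the union of $\mathcal P$ and $\mathcal U$. Add to $M^\sharp$ a state $*$ with one identity edge to `resume`, having cone $Q_0(2)$. Apply Lemma 2 to this enlarged machine, and set $\chi=\chi_*$. The new edge is simulated by a path $w_*$ with
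$$A_{w_*}\Pi(\chi)=D_{\texttt{resume}}.$$

Composing with Theorem 1 gives a simulation $(w_e,D_q)$ of $M$ inside its own part $\mathcal U$. This simulation is self-correcting. Indeed, the errors of $\mathcal U$ induce traceless first-order errors on the edges of $M^\sharp$, and (2) holds for all such errors.

By compactness, there is $\gamma\in(0,1/48]$ such that all unmarked critical edges on the paths $w_e$ and $w_*$ are reached with $\gamma\le|x_2|\le1/8$. Apply Lemma 1 to $M$ with $\gamma/2$. Everything except the radius $\epsilon$ is now fixed.

### D.3 Levels

Fix $(W,V)$ in the ball. Lemma 1 gives an $\eta_0$-perturbation of $M$ with $\eta_0=O(\epsilon)$, which we call level $0$.

Given level $j$, form the matrices $X_q$ of (2) from its errors, and put $\hat D_q=D_q(I+X_q)$. Define level $j+1$ by the matrices
$$\hat D_{q'}^{-1}\hat A_{w_e}\hat D_q,$$
rescaled to have traceless errors. By (1) and (2), the first-order terms vanish. So for a fixed $C\ge1$ and all small $\epsilon$, level $j$ is an $\eta_j$-perturbation, where
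$$\eta_{j+1}=C\eta_j^2,\qquad C\eta_j=(C\eta_0)^{2^j}.$$

A step $(e,v)$ at level $j+1$, with $v\in\mathcal K_e$, *lifts* to the path $w_e$ at level $j$, started from $\hat D_qv$. By the definition of level $j+1$, consecutive lifts join exactly, up to positive scaling. The vectors along a lift are within $O(\eta_j)\|v\|$ of their nominal values. Hence noncritical edges are still reached inside their cones. After enlarging $C$, critical values of $x_2$ move by at most $C\eta_j$. The same holds along $w_*$, started from $\Pi(\chi)v$ with $v\in Q_0(2)$.

Epoch $j$ is executed at level $j$. After its descent, the run follows $w_*$. Applying $\hat D_{\texttt{resume}}^{-1}$ to the resulting vector defines the starting vector of epoch $j+1$, at level $j+1$. From then on, level $j$ executes the lifts of the steps of level $j+1$.

We count $w_*$ followed by $\hat D_{\texttt{resume}}^{-1}$ as one last step of epoch $j$. Its nominal matrix is $\Pi(\chi)^{-1}$, and its relative error is $O(\eta_j)$.

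### D.4 Proof of Theorem 2

**A prescribed run.** Let $p_i$ be a shortest program for the code of $T$. Consider the sequence of epoch steps in which calls $1,\dots,i-1$ answer $-$ and call $i$ answers $+$. We first multiply the matrices along this sequence, and then find initial vectors that follow it.

Let $P_0$ push the initial stack contents, including $\chi$. Let $P_t$ be $P_0$ followed by the first $t$ nominal steps. The perturbed product is $P_tG_t$, where
$$G_0=I,\qquad G_t=(I+P_{t-1}^{-1}E_tP_{t-1})\,G_{t-1}$$
and $E_t$ is the error of step $t$. The nominal steps come from a fixed finite set of matrices, and $t=O(2^j)$ in epoch $j$. Therefore
$$\sum_{t\text{ in epoch }j}\|P_{t-1}^{-1}E_tP_{t-1}\|\le(C'\eta_0)^{2^j},$$
with $C'$ independent of $i$ and of the perturbation.

For small $\epsilon$, the matrices $G_t$ thus converge to a matrix $G$ with $\|G-I\|\le1/2$. Decreasing $\epsilon$ again, uniformly in $i$, gives the following. For $g\in Q_0(1/4)$ and every step $t$ of epoch $j$, the vectors $g$ and $G_{t-1}G^{-1}g$ differ by at most $4^{-2^j}$ in each coordinate of the chart $v_0=1$.

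**Vectors that follow it.** Put
$$\mathcal B_i=\{g\in Q_0(1/4):\ 1\le g_0\le2,\ \ g_1/g_0\in I_i\},$$
and start from $P_0G^{-1}g$ with $g\in\mathcal B_i$. Before step $t$, the vector is exactly $P_{t-1}g'$, where $g'=G_{t-1}G^{-1}g\in Q_0(1/2)$. It is therefore the nominal vector for the correct stack contents, with admissible values beneath the stacks. In particular, all stack tests are correct, and each print of token $k$ has $|x_2-k/2|\le1/16$.

During call $k$, (8) gives $4^{-2^j}\le\mu_k$. If $k<i$, then
$$x_1(g')\ge a_{k+1}-\mu_k=a_k+7\mu_k.$$
If $k=i$, then $a_i\le x_1(g')\le a_i+3\mu_i$. So the plans apply, and by (7) every call has its prescribed answer. Every epoch step is taken inside its cone.

**Passing to the network.** Choose $\epsilon$ so that also $C\sum_j\eta_j<\gamma/2$. Lift each epoch to level $0$, one level at a time.

Every critical occurrence traces back, through marked occurrences, to a print, the `ask` of a call, or an unmarked occurrence. Its value of $x_2$ has moved by less than $\gamma/2$ in total. It therefore has the correct sign and satisfies $\gamma/2\le|x_2|\le2$. By downward induction on the level, every lifted step lies in its cone.

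Each print of token $k$ yields exactly one critical occurrence at level $0$ with $|x_2-k/2|\le3/16$, and these occur in the order of the prints. Every other critical occurrence has $|x_2|\le3/16$. By Lemma 1, the network follows the level-$0$ path forever. With pauses deleted, it emits exactly the tokens of $T$.

**Probability.** The argument applies whenever $z$ equals $J_{\texttt{resume}}P_0G^{-1}g$ on the block of `resume`, for some $g\in\mathcal B_i$, and its other entries lie in $[-2,-1]$.

The volume of $\mathcal B_i$ is a constant times $\mu_i$. Since $\|G-I\|\le1/2$, these vectors $z$ fill a set of volume at least a constant times $\mu_i$. They also lie in a bounded region independent of $i$, $W$ and $V$, on which the Gaussian density is bounded below. Finally, $\mu_i=2^{-K(T)-5}$, so their probability is at least $c\,2^{-K(T)}$. ∎
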